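# THE PRICE OF BREAKING THE CHAIN: OPTIMAL DECOMPOSITIONS OF INFERENCE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory of multi-step reasoning describes knowledge as a partial order. It splits this order into a part of height less than $s$, which a language model learns, and a set of external edges, which retrieval or prompting must supply. We ask how many external edges such a split requires. We show that the answer is governed by the width $w$ of the order. In the worst case, a fraction $\Theta(s^{-1/w})$ of the cover relations must be external, with absolute constants for all $w$ and $s$. The upper bound is independent of the size and height of the order, whereas the fraction given by Valiant's depth-reduction lemma tends to one as the height grows. Our decomposition also keeps inference short: each valid inference needs at most $1+o(1)$ external edges in expectation as $s^{1/w}$ grows. The matching lower bound combines arithmetic progressions with monotone expanders, spending exactly one chain on each scale.

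## 1 INTRODUCTION

Language models (LMs) answer difficult questions by alternating internal reasoning with external actions such as retrieval. Anonymous (2027) models this process by an *inference graph*, a partial order on statements. That work associates the width of the order with the dimension needed to represent it, and the height with the difficulty of learning it. Its remedy for large height is an *$s$-decomposition*, in which the LM learns a suborder of height less than $s$ and the missing links are imposed from outside. However, nothing in the definition limits the external part. One may declare every link external and leave the LM with nothing to learn.

In this paper, we ask how small the external part can be. For a single chain, about one link in $s$ is enough. For $w$ chains, it is tempting to cut each of them at the same rate. This fails, because a path can move to another chain, pass the cut, and return. We show that such detours change the exponent. If a small fraction $\varepsilon$ of the links may be external, the best height that can be guaranteed is $(\Theta(1/\varepsilon))^w$.

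We make three contributions:

1. We prove that every inference graph of width $w$ has an $s$-decomposition in which at most a fraction $3s^{-1/w}$ of the cover relations is external.
2. We prove that this is optimal up to an absolute constant, simultaneously for all $w$ and $s$.
3. We show that the same construction uses few external edges per inference, and that its internal part has an embedding of dimension at most $w+2$.

## 2 THEORETICAL BASIS FOR THE PRICE OF DECOMPOSITION

In this section, we define the price of a decomposition and state the main result. Earlier work is discussed in Appendix A.

### 2.1 Decompositions as Labelings

An inference graph $\mathcal G=(V,E)$ is a finite partially ordered set (poset) with $n$ elements. We write $u\le v$ when $(u,v)\in E$. Its **height** is the largest number of elements in a chain. Its **width** is the least number of chains that partition $V$. A pair $x<y$ with no element strictly between them is a **cover**, written $x\lessdot y$. We denote the number of covers by $M$.

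**Definition 1** (Anonymous, 2027). *For an integer $s\ge2$, an **$s$-decomposition** consists of sets $E_s,E_*\subseteq E$ such that $E_s$ is a partial order on $V$ of height less than $s$, and $E_s\cup E_*$ has transitive closure $E$. We call the edges of $E_*$ **external**.*

**Definition 2.** *Let $\mathrm{cost}_s(\mathcal G)$ be the minimum of $|E_*|$ over all $s$-decompositions. The **price of decomposition** is*

$$
\Phi(w,s)=\sup\left\{\frac{\mathrm{cost}_s(\mathcal G)}{M}\ :\ \mathcal G\text{ has width at most }w\text{ and }M\ge1\right\}.
$$

Making every cover external shows that $\Phi\le1$. To do better, we use labelings $\ell:V\to\mathbb Z$. A directed edge $(x,y)$ is a **descent** if $\ell(x)\ge\ell(y)$. A labeling defines

$$
E_s=\{(u,v)\in E:\ u=v\text{ or }\ell(u)<\ell(v)\},\qquad E_*=\{\text{covers that are descents}\}. \tag{1}
$$

**Lemma 1.** *If $\ell$ takes fewer than $s$ values, then (1) is an $s$-decomposition. Moreover, $\mathrm{cost}_s(\mathcal G)$ is the least number of descending covers among such labelings.*

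### 2.2 How Many External Edges Are Needed?

Our main result determines the price (see Appendices B and C for the proof).

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $w\ge1$ and $s\ge2$,*

$$
c\,s^{-1/w}\ \le\ \Phi(w,s)\ \le\ 3\,s^{-1/w}.
$$

*The lower bound is witnessed by a poset with at most $C^ws$ elements, and also by arbitrarily large posets.*

An element has at most one upper cover in each chain, so $M\le wn$. Our examples are connected, so they have $M\ge n-1$. For fixed width, the worst-case number of external edges is therefore of order $n/s^{1/w}$.

Since the constants are absolute, Theorem 1 also locates a threshold. For $w=w(s)$ and $s\to\infty$, **a vanishing fraction of external covers always suffices if and only if $w=o(\log s)$.**

## 3 THE LAYERING FRAMEWORK

A useful decomposition should have few external edges in total and should need few of them for each query. Its internal part should also remain representable. Following Anonymous (2027), an $m$-dimensional *embedding* of a relation assigns vectors $\mathrm q(u),\mathrm k(v)\in\mathbb R^m$ whose inner product is positive exactly on its pairs. The order $E_s$ has width greater than $n/s$, so a dimension bound in terms of its own width is of little use.

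One construction meets all three requirements. For $u\le v$, let $D(u,v)$ be the least number of external edges on a path from $u$ to $v$ in $E_s\cup E_*$.

**Theorem 2.** *Let $\mathcal G$ have width at most $w$, let $k\ge2$ be an integer, and put $f(w)=k(k+1)^{w-1}$. There is a random labeling $\ell:V\to\{0,\dots,f(w)-1\}$ whose decomposition (1) has the following properties:*

1. *Each cover is external with probability at most $1/k$.*
2. *Each pair $u\le v$ always satisfies $D(u,v)\le2^{w+1}-2$. If $k\ge3$, then $\mathbb E\,D(u,v)\le\frac{k+1}{k-2}$.*
3. *The order $E_s$ always has an embedding of dimension $w+2$.*

Part 1 holds for each cover separately, so the upper bound of Theorem 1 persists when covers have arbitrary nonnegative costs. Since $E_s$ is transitive, the path in part 2 can be shortened to at most $2D(u,v)+1$ edges. We now describe the two components of the construction.

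### 3.1 Layers and Cells

Fix a partition of $V$ into chains $C_1,\dots,C_w$, some possibly empty. Let $I_{-1}=\emptyset$ and let $I_0$ be the set of minimal elements. For $t\ge1$, set

$$
I_t=I_{t-1}\cup\{z:\ z\le y\text{ for some cover }x\lessdot y\text{ with }x\in I_{t-1}\}.
$$

These sets are closed downward and eventually exhaust $V$. The **layers** are $L_t=I_t\setminus I_{t-1}$, and we write $\tau(z)=t$ for $z\in L_t$. The function $\tau$ is nondecreasing along the order, and it increases by at most one along a cover.

The **type** of $z\in L_t$ is

$$
T(z)=\{i:\ z<y\text{ for some cover }x\lessdot y\text{ with }x\in C_i\cap I_{t-1}\}.
$$

A **cell** is a nonempty class of elements with the same layer and type. The next lemma shows that each cell is simpler than the whole poset.

**Lemma 2.** *If $z<z'$ lie in one layer, then $T(z)\supseteq T(z')$. A cell of type $T$ has width at most $w-|T|$, and a cell of empty type is an antichain. The covers of a cell, viewed as a poset, are exactly the covers of $\mathcal G$ with both ends in that cell.*

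### 3.2 Recursive Labeling

Put $a(r)=f(1)+\dots+f(r-1)$ for $1\le r\le w$, and let $g=a(w)+1=(k+1)^{w-1}$.

A cell of type $T\ne\emptyset$ is labeled recursively with width parameter $w-|T|$. A cell of empty type receives the constant label $0$. Denote these labels by $\ell_{\rm cell}$. Independently of them, choose $\theta$ uniformly from $\{0,\dots,k-1\}$. Define the **phase** $\chi(z)=(\tau(z)+\theta)\bmod k$, and set

$$
\ell(z)=g\,\chi(z)+a\big(w-|T(z)|\big)+\ell_{\rm cell}(z). \tag{2}
$$

The last two terms add up to a number in $\{0,\dots,g-1\}$, so $0\le\ell<kg=f(w)$. Labels are thus compared first by phase, then by $w-|T|$, and finally by the label inside the cell. When $w=1$, every type is empty and the recursion stops.

## 4 EVALUATION OF OPTIMALITY

This section explains the lower bound through two questions: (Q1) Why does each additional chain change the exponent? (Q2) Why is the constant independent of the width?

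### 4.1 One Chain per Scale (Q1)

Consider the integers $0,\dots,k^w-1$ with jumps of lengths $1,k,\dots,k^{w-1}$. The long jumps are not covers. However, all jumps of one length can be routed through one auxiliary chain, and this turns each of them into a path of two covers. The result is a poset of width at most $w$.

A cut at one scale can be bypassed at the next. After a fraction $c_w/k$ of the covers is removed, for a small enough $c_w>0$, a single path still visits a constant fraction of the integers. This gives the exponent $1/w$ for each fixed $w$ by an elementary argument.

### 4.2 Mixing with Idle Chains (Q2)

For growing $w$, this example is too weak, since the whole deletion budget can be concentrated on one scale. We therefore use arithmetic jumps only for a bounded number of scales. At each later scale, we join $k$ copies of the previous graph through monotone expanders.

An expander needs several chains, and adding them at each scale would spoil the exponent. We instead place the expanders *between* the copies, where the existing auxiliary chains are idle. Only one new chain is needed to enter and leave them.

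## 5 CONCLUSION

We determined the number of external edges needed to shorten an inference graph. The worst-case fraction is $\Theta(s^{-1/w})$, and it can be achieved with short derivations and a low-dimensional internal order. These results concern height, the quantity constrained by an $s$-decomposition. They do not assert a margin for the resulting embedding. The best leading constants remain open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been checked by a proof assistant.

## A RELATED WORK

**Depth Reduction:** By Lemma 1, our question is one of depth reduction for Hasse diagrams. The closest general result is due to Valiant (1977). If the paths of a directed acyclic graph have at most $2^a$ vertices, then deleting a fraction at most $j/a$ of its edges leaves paths with at most $2^{a-j}$ vertices. For initial height $h$, this fraction is roughly $1-\log s/\log h$, which tends to one for fixed $s$. Separators give $O(n/\sqrt s)$ deletions in planar graphs of bounded degree (Lipton & Tarjan, 1980). They do not settle our question, because diagrams of bounded width can contain subdivided expanders of linear size. We are not aware of an earlier depth-reduction bound in terms of poset width.

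**Depth-Robust Graphs:** Graphs that resist depth reduction were constructed by Erdős et al. (1975) and Schnitger (1983), and are now studied in cryptography (Alwen et al., 2018; Blocki & Cinkoske, 2021). These works control the degree or the number of edges, rather than the width of a Hasse diagram. Our Lemma 4 adapts the idea of Erdős et al. of joining two good vertices through a common intermediate point. Recursive gluing by expanders is also standard in this area. Here it must be done with one additional chain per scale.

**Layerings and Monotone Layouts:** Shifting a layering modulo $k$ is the technique of Baker (1994), and repeated layering is central to Klein et al. (1993). Our new ingredient is the decrease of width in Lemma 2. Heath & Pemmaraju (1997) used the fact that the covers from one chain to another form a monotone matching, and Lemma 3 goes in the converse direction. Monotone expanders are due to Bourgain & Yehudayoff (2013); see Dujmović et al. (2015) for their layouts.

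**Embeddings of Orders:** Gokhale et al. (2026) bound the dimension of reachability embeddings through treewidth and cross-edges. Bangachev et al. (2026) study margins under dimension constraints. From Anonymous (2027) we take the definitions, but we do not use its bound on margin in terms of height. The proof of that bound treats the matrix in its equation (17) as orthogonal, although for $n=3$ the last two columns have inner product $1/2$.

## B PROOF OF THEOREM 2 AND THE UPPER BOUND

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The relation $E_s$ in (1) is a partial order, and labels increase strictly along its chains. Every cover lies in $E_s\cup E_*$, so the transitive closure is $E$.

Conversely, take any $s$-decomposition, and let $\ell(v)$ be the largest size of an $E_s$-chain ending at $v$. This labeling has fewer than $s$ values. A cover cannot be obtained by transitivity from other edges, so it lies in $E_s\cup E_*$. Covers in $E_s$ are not descents. Hence at most $|E_*|$ covers are descents. ∎

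*Proof of Lemma 2.* Let $z<z'$ lie in $L_t$. A cover witnessing $i\in T(z')$ also witnesses $i\in T(z)$, which gives the inclusion. Moreover, $t\ge1$ because $L_0$ is an antichain. Thus $z'\le y$ for some cover $x\lessdot y$ with $x\in I_{t-1}$. Then $z<y$, so $T(z)\ne\emptyset$. It follows that cells of empty type are antichains.

Next, suppose that $z\in L_t\cap C_i$ and that $i\in T(z)$ is witnessed by $x\lessdot y$. The elements $x$ and $z$ are comparable, since both lie in $C_i$. The set $I_{t-1}$ is closed downward and contains $x$ but not $z$. Therefore $x<z<y$, which contradicts $x\lessdot y$. A cell of type $T$ thus avoids every $C_i$ with $i\in T$, and has width at most $w-|T|$.

Finally, suppose that $z<z'<z''$ and that $z,z''$ share a cell. Monotonicity of $\tau$ and of the types puts $z'$ in that cell too. This proves the claim about covers. ∎

### B.2 The Number of External Edges

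We prove part 1 of Theorem 2 by induction on $w$. For a cover $x\lessdot y$, there are three cases.

- If the layers differ, then $\tau(y)=\tau(x)+1$. By (2), the cover is a descent exactly when $\chi(x)=k-1$. This has probability $1/k$.
- If the layers agree and the cells differ, then $T(x)\supsetneq T(y)$. Hence $\ell(x)<\ell(y)$.
- If the cells agree, their type is nonempty and the pair is a cover of that cell. The induction hypothesis applies.

Only the first case occurs for $w=1$, which starts the induction.

To deduce the upper bound in Theorem 1, we may assume $s^{1/w}\ge3$, since $\Phi\le1$. Take $k=\lfloor s^{1/w}\rfloor-1$. Then $k\ge2$, $k\ge s^{1/w}/2$, and $f(w)<(k+1)^w\le s$. Some outcome of the labeling has at most $M/k\le2Ms^{-1/w}$ descending covers, and Lemma 1 applies. ∎

### B.3 External Edges per Inference

We prove part 2 by induction on $w$. Statements about expectations assume $k\ge3$, and we write $R=(k+1)/(k-2)$.

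First let $u\le v$ lie in one layer. If $u=v$ or their cells differ, then $(u,v)\in E_s$, and we put $D_0(u,v)=0$. Otherwise, let $D_0(u,v)$ be the value of $D$ in the recursive decomposition of their cell. By Lemma 2 and (2), the internal and external edges of that decomposition keep their status in the full one. Hence $D(u,v)\le D_0(u,v)$. The variable $D_0(u,v)$ is independent of $\theta$, and by induction

$$
D_0(u,v)\le2^w-2,\qquad \mathbb E\,D_0(u,v)\le R.
$$

For $w=1$ these bounds hold because $D_0=0$.

Now let $u<v$ with $\tau(u)<\tau(v)$. Fix a path of covers from $u$ to $v$ before making any random choices. Let $u'$ be its last element in the layer of $u$, and $v'$ its first element in the layer of $v$. Call a step of the path a *reset* if it goes from phase $k-1$ to phase $0$. Resets are external edges.

If there is no reset, then $\chi(u)<\chi(v)$ and $D(u,v)=0$. Otherwise, let $(x,y)$ be the first reset and $(x',y')$ the last. We travel from $u$ to $v$ as follows.

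1. If $\chi(u)<k-1$, use the internal edge $(u,x)$. Otherwise $x=u'$, and we reach it with $D_0(u,u')$ external edges.
2. Use the external edge $(x,y)$.
3. If $\chi(v)>0$, finish with the internal edge $(y,v)$.
4. If $\chi(v)=0$, then $y'=v'$. When the two resets differ, use the internal edge $(y,x')$ and the external edge $(x',y')$. Finish from $v'$ with $D_0(v',v)$ external edges.

Consequently,

$$
D(u,v)\le1+\mathbf 1[\chi(u)=k-1]\,D_0(u,u')+\mathbf 1[\chi(v)=0]\,\big(1+D_0(v',v)\big).
$$

The right side is at most $2+2(2^w-2)=2^{w+1}-2$. By independence, its expectation is at most $1+(1+2R)/k=R$. ∎

### B.4 The Embedding

Part 3 follows from the standard representation of an order by chain coordinates, with one extra coordinate for the labels. For $1\le i\le w$, put $\pi_i(u)=|\{z\in C_i:z\le u\}|$. Then $u\le v$ if and only if $\pi_i(u)\le\pi_i(v)$ for all these $i$.

Choose a linear extension $\iota:V\to\{1,\dots,n\}$ and put $\pi_0(u)=n\ell(u)-\iota(u)$. For $u<v$, we have $\pi_0(u)\le\pi_0(v)$ exactly when $\ell(u)<\ell(v)$. Thus $E_s$ is the coordinatewise order given by $\pi_0,\dots,\pi_w$. The score

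$$
(w+2)-\sum_{i=0}^{w}(w+2)^{\pi_i(u)}\,(w+2)^{-\pi_i(v)}
$$

is an inner product in dimension $w+2$. It is at least $1$ on $E_s$ and negative elsewhere. ∎

## C PROOF OF THE LOWER BOUND IN THEOREM 1

### C.1 From Monotone Maps to Posets

On a finite linearly ordered vertex set, a **lane** is a set of arcs $(x,F(x))$, where $F$ is a strictly increasing partial map with $F(x)>x$. A **$j$-lane graph** $\Gamma$ is the union of $j$ lanes, possibly empty, and all **short arcs**, which join consecutive vertices. We write $|\Gamma|$ for its number of arcs.

**Lemma 3.** *For every $j$-lane graph $\Gamma$, there is a poset containing its vertices that has width at most $j+1$, a least and a greatest element, and at most $3|\Gamma|$ covers. Under every labeling of this poset, there are at least as many descending covers as descending arcs of $\Gamma$.*

*Proof.* Number the vertices consecutively. Remove repeated arcs so that the lanes are disjoint and contain no short arc. For each arc $(x,F(x))$ of a lane, add an element $z_{F,x}$. Generate an order by the short arcs, the relations $x<z_{F,x}<F(x)$, and the relations $z_{F,x}<z_{F,x'}$ for consecutive $x<x'$ in the domain of $F$.

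Place $z_{F,x}$ at position $x+\frac12$. Every generating relation increases position, so we obtain a poset. The original vertices form one chain, whose ends are the least and greatest elements. Each lane contributes at most one more chain. Every cover is a generating relation, so there are at most $3|\Gamma|$ covers.

We have $x\lessdot z_{F,x}$, since no position lies between them. A path of generating relations from $z_{F,x}$ first meets an original vertex at $F(x')$ for some $x'\ge x$. As $F$ is strictly increasing, $z_{F,x}\lessdot F(x)$. As $F(x)\ge x+2$, no $z_{F,x}$ lies below $x+1$, so short arcs remain covers.

The arcs of $\Gamma$ therefore correspond to edge-disjoint paths of covers. The path of a descending arc contains a descending cover. ∎

### C.2 The Arithmetic Base Graph

Let $r,\kappa\ge1$ be integers with $\kappa\equiv1\pmod w$. The graph $B$ has vertices $0,\dots,\kappa^r-1$ and all arcs $(x,x+\kappa^j)$ between them with $0\le j<r$. It is an $(r-1)$-lane graph. Its **terminals** are the multiples of $w$. Using only one vertex in $w$ as a terminal will prevent a deletion budget proportional to $w$ from being spent effectively on the base graphs alone.

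**Lemma 4.** *Suppose that a labeling of $B$ has $b$ descending arcs. After at most $12r\kappa b/w$ terminals are discarded, the remaining terminals have distinct labels.*

*Proof.* The case $\kappa=1$ is trivial, so assume $\kappa>w$. Extend the graph to $\mathbb Z$, and declare that none of the added arcs is a descent.

For a terminal $x$, an index $0\le j<r$, and an integer $0\le\rho<\kappa^j$, define a *forward test path*. It goes from $x$ to $x+\rho$ according to the base-$\kappa$ digits of $\rho$, using the shortest steps first. It then takes $2\kappa$ steps of length $\kappa^j$. The *backward test path* is its mirror image about $x$. Discard $x$ if, for some $j$ and some direction, at least half of its $\kappa^j$ test paths contain a descent.

Fix $j$, $\rho$, a direction, and a descent of length $\kappa^i$. In a test path, the steps of this length are consecutive and number at most $2\kappa$. The starting points whose test path contains the given descent thus form a progression with at most $2\kappa$ terms and difference $\kappa^i\equiv1\pmod w$. At most $\lceil2\kappa/w\rceil\le3\kappa/w$ of them are terminals. Summing over descents and over $\rho$ shows that each pair of an index and a direction discards at most $6\kappa b/w$ terminals. There are $2r$ such pairs.

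Let $x<y$ be remaining terminals, and let $j\ge0$ be least with $y-x\le2\kappa^{j+1}$. Then $j<r$ and $y-x\ge2\kappa^j-2$. For this $j$, more than half of the forward test paths from $x$ contain no descent, and the same holds for the backward test paths from $y$. We can therefore choose two such paths, with parameters $\rho$ and $\rho'$, for which

$$
x+\rho\equiv y-\rho'\pmod{\kappa^j}.
$$

Since $0\le(y-\rho')-(x+\rho)\le2\kappa^{j+1}$, the forward path passes through $y-\rho'$. Joining the paths there gives a directed path from $x$ to $y$ without descents. It stays inside $[x,y]$, and hence inside $B$. Thus $\ell(x)<\ell(y)$. ∎

### C.3 Labels along a Sequence of Expanders

Write $[m]=\{1,\dots,m\}$. For a family $\Psi$ of partial maps, let $\Psi(A)$ be the union of the images of $A$. The following is the only external result that we use.

**Theorem 3** (Bourgain & Yehudayoff, 2013). *There are absolute constants $d_0$ and $c_0\in(0,1]$ such that, for every sufficiently large $m$, some family $\Psi$ of at most $d_0$ strictly increasing partial maps from $[m]$ to $[m]$ satisfies $|\Psi(A)|\ge(1+c_0)|A|$ whenever $|A|\le m/2$.*

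For the finitely many smaller $m$, the family of all translations has the same expansion. Add the identity and all inverses. For every $m$, this gives a family $\Psi_m$ of at most $d$ maps, where $d$ is absolute. With $\eta=c_0/(1+c_0)$, it satisfies

$$
|\Psi_m(A)|\ge|A|+\eta\min(|A|,\,m-|A|)\qquad\text{for all }A\subseteq[m]. \tag{3}
$$

To check the case $|A|>m/2$, put $A'=[m]\setminus\Psi_m(A)$. Then $|A'|<m/2$ and $\Psi_m(A')$ avoids $A$. Hence $(1+c_0)|A'|\le m-|A|$, which is (3).

The next lemma says that, along a sequence of expanders, a label nearly determines its position in the sequence. Its bound does not depend on the length $k$.

**Lemma 5.** *Let $\ell_1,\dots,\ell_k:[m]\to\mathbb Z$. Call a triple $(i,x,y)$ bad if $i<k$, $y\in\Psi_m(\{x\})$, and $\ell_i(x)\ge\ell_{i+1}(y)$. Suppose that there are $\beta m$ bad triples. Then there are weights $\alpha_i(t)\ge0$ such that, for every label $t$ and every index $i$ respectively,*

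$$
\sum_{i=1}^k\alpha_i(t)\le1,\qquad \frac1m\sum_{x\in[m]}\ln\frac1{\alpha_i(\ell_i(x))}\le\ln\frac{2e}{\eta}+\beta. \tag{4}
$$

*Proof.* Let $x$ be uniform in $[m]$. For a fixed $t$, write

$$
a_i=\Pr[\ell_i(x)\ge t],\qquad p_i=\Pr[\ell_i(x)=t],\qquad \mu_i=\min(a_i,1-a_i).
$$

Let $\beta_im$ be the number of bad triples with first entry $i$. Every $y\in\Psi_m(\{x:\ell_i(x)\ge t\})$ has $\ell_{i+1}(y)>t$, unless it is the last entry of one of these triples. By (3),

$$
a_{i+1}-p_{i+1}\ge a_i+\eta\mu_i-\beta_i.
$$

Summing over $i<k$, and using $p_1\le a_1$ and $\eta\mu_k\le1-a_k$, gives

$$
\sum_{i=1}^k(p_i+\eta\mu_i)\le1+\beta.
$$

Put $\omega_i(t)=\min(\Pr[\ell_i(x)\ge t],\Pr[\ell_i(x)\le t])$. Since $\omega_i(t)\le\mu_i+p_i$, the weights $\alpha_i(t)=\eta\,\omega_i(t)/(1+\beta)$ satisfy the first inequality in (4).

Considering the two tails separately gives $\Pr[\omega_i(\ell_i(x))\le u]\le2u$ for every $u>0$. Therefore

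$$
\mathbb E\ln\frac1{\omega_i(\ell_i(x))}\le\int_0^\infty\min(1,2e^{-v})\,dv=\ln(2e).
$$

The second inequality follows from $\ln(1+\beta)\le\beta$. ∎

### C.4 The Recursive Construction

Fix $w$ and $s$, and define the absolute constants

$$
\delta=\frac1{48(d+1)},\qquad \Lambda=1+\ln\frac{2e}\eta,\qquad K=2^{d+3}e^{4\Lambda}.
$$

Set $k=\lceil Ks^{1/w}\rceil$ and $r=\min(w,d+1)$. Let $\kappa$ be the largest integer at most $k$ with $\kappa\equiv1\pmod w$. Then $\kappa\ge1$ and $k\le\kappa+w-1\le\kappa w$.

Start with $\Gamma_r=B$. For $j=r+1,\dots,w$, form $\Gamma_j$ by placing $k$ copies of $\Gamma_{j-1}$ in order. The terminals of $\Gamma_j$ are those of the copies. If each copy has $m$ terminals, insert two consecutive blocks $X_i,Y_i$ of $m$ new vertices each between copies $i$ and $i+1$. Add the missing short arcs and the following *connecting arcs*:

1. from the $x$th terminal of copy $i$ to the $x$th vertex of $X_i$;
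2. from the $x$th vertex of $X_i$ to the $\psi(x)$th vertex of $Y_i$, for each $\psi\in\Psi_m$ defined at $x$;
3. from the $y$th vertex of $Y_i$ to the $y$th terminal of copy $i+1$.

**Lanes.** We claim that $\Gamma_j$ is a $(j-1)$-lane graph. A recursive stage occurs only if $r=d+1$, so the copies of $\Gamma_{j-1}$ have $j-2\ge d$ lanes. The copies and the sets $X_i\cup Y_i$ occupy disjoint intervals. Hence these $j-2$ lanes can carry the lanes of all the copies together with all arcs of kind 2. The arcs of kinds 1 and 3 have their heads in the same strict order as their tails, so they form one further lane.

**Size.** Put $\Gamma=\Gamma_w$. Its number of terminals is $N=\lceil\kappa^r/w\rceil k^{w-r}$, and

$$
k^w\ \ge\ N\ \ge\ \frac{k^w}{w^{r+1}}\ \ge\ k^w\,2^{-(d+2)w}. \tag{5}
$$

The copies of $B$ have at most $wN$ vertices and $dwN$ lane arcs in total. Each stage contributes, over all its copies in $\Gamma$, at most $2N$ vertices and $(d+2)N$ connecting arcs. Thus $\Gamma$ has at most $3wN$ vertices, and

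$$
|\Gamma|\le(2d+5)\,wN. \tag{6}
$$

### C.5 Counting the Labels

**Lemma 6.** *Every labeling $\ell$ of $\Gamma$ with $b\le\delta wN/k$ descending arcs takes at least $s$ values.*

*Proof.* Apply Lemma 4 in each copy of $B$. The total number of discarded terminals is at most $12r\kappa b/w\le N/4$.

Next, consider each copy $H$ of a graph $\Gamma_j$ with $j>r$ that occurs in the construction. Apply Lemma 5 to the terminal labels of its $k$ subcopies, and denote the resulting parameters by $m_H$, $\beta_H$ and $\alpha_i^H$. For a terminal $x$, define

$$
Q(x)=\prod_{H\ni x}\alpha^H_{i(H,x)}(\ell(x)),
$$

where $i(H,x)$ is the index of the subcopy of $H$ containing $x$. If $r=w$, the product is empty and equals one.

Fix a label $t$. Assign to each copy of $B$ the product of the weights $\alpha^H_i(t)$ along its sequence of enclosing copies. By the first inequality in (4) and induction on the stages, these products sum to at most one. Each copy of $B$ has at most one remaining terminal with label $t$. Summing over $t$ gives

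$$
\#\{\text{values of }\ell\}\ \ge\sum_{x\text{ remaining}}Q(x). \tag{7}
$$

It remains to show that $Q$ is usually large. A bad triple corresponds to a path of three connecting arcs, one of which must be a descent. Each connecting arc belongs to one $H$ and lies on at most $d$ such paths. Hence $\sum_Hm_H\beta_H\le db$. Also, $\sum_Hkm_H=(w-r)N$. The second inequality in (4) now gives

$$
\sum_{x\text{ terminal}}\ln\frac1{Q(x)}\le\sum_Hkm_H\Big(\ln\frac{2e}\eta+\beta_H\Big)\le wN\ln\frac{2e}\eta+kdb\le\Lambda wN.
$$

All terms on the left are nonnegative. By Markov's inequality, at most $N/4$ terminals have $Q(x)<e^{-4\Lambda w}$. At least $N/2$ remaining terminals therefore have $Q(x)\ge e^{-4\Lambda w}$. By (5) and (7), the number of labels is at least

$$
\frac N2\,e^{-4\Lambda w}\ \ge\ \Big(\frac kK\Big)^w\ \ge\ s. \qquad ∎
$$

### C.6 Completing the Proof

Let $\mathcal G$ be the poset obtained from $\Gamma$ by Lemma 3. It has width at most $w$, and $M\le3(2d+5)wN$ by (6). Lemmas 1, 3 and 6, together with $k\le2Ks^{1/w}$, give

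$$
\mathrm{cost}_s(\mathcal G)\ >\ \frac{\delta wN}{k}\ \ge\ \frac{\delta}{6(2d+5)K}\,M\,s^{-1/w}.
$$

In particular, $M\ge1$. The poset has at most $(2d+8)wN\le(2d+8)w(2K)^ws$ elements, which is at most $C^ws$ for an absolute constant $C$.

For arbitrarily large examples, stack copies of $\mathcal G$, each entirely below the next. This preserves the width and adds one cover between consecutive copies. Every labeling with fewer than $s$ values has at least $\mathrm{cost}_s(\mathcal G)$ descending covers inside each copy. The ratio of cost to covers therefore decreases by a factor of at most two. Theorem 1 follows with $c=\delta/\big(12(2d+5)K\big)$. ∎
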